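# Neural Network Verification Beyond the Box: Universality of Staircase Neurons with One Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh-Nguyen and Huchette studied the Cayley embedding formulation of a neuron with $n$ inputs, a box domain and a $k$-piece staircase activation. Its cuts have coefficients in $\{0,\pm1\}$ after scaling, and they can be separated in near-linear time. We determine what happens when one constraint $\sum_j x_j\le B$ is added to the box. If the weights may take four values, the formulation becomes universal: for every piecewise linear activation, it can encode any linear program of size proportional to $k$. Its cuts then need coefficients of size $2^{\Omega(k)}$, which is tight for quantized activations. Separation is P-complete, and a near-linear procedure would decide the feasibility of every linear program in near-linear time. Four values is the exact threshold: for quantized activations with binary or ternary weights, we give a separation procedure that uses $O(n\log n+k\log k)$ operations.

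## 1. Introduction

Many verifiers for trained neural networks solve a mixed-integer program or its linear relaxation. The program is assembled from formulations of single neurons, and tighter formulations give better bounds. The Cayley embedding (Vielma 2018) gives an ideal formulation with no auxiliary continuous variables. It usually has exponentially many inequalities, so its usefulness depends on how quickly a violated one can be found.

Fast separation is known for the ReLU on a box or a product of simplices (Anderson et al. 2020). Convex hulls over a box have also been described in the original variables, for the ReLU (Tjandraatmadja et al. 2020), for binarized neurons (Han and Gómez 2021), and for convex and S-shaped activations (Carrasco and Muñoz 2024).

Quantized networks use activations with many pieces. Anh-Nguyen and Huchette (2022) treat these through *staircase* functions, whose pieces have slope $0$ or one common slope. On a box, they show that a scaled cut-generating program has $\{0,\pm1\}$ vertices and extreme rays, and they separate in $O(n\log n+k)$ time.

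A verifier often knows more than a box. Sparse attacks are modeled by a box intersected with an $\ell_1$-ball (Croce and Hein 2021). Branching on a neuron adds an inequality on the inputs of its layer. Multi-neuron relaxations (Müller et al. 2022) convexify neurons that share their inputs. All three settings include, as a special case, a box with one *budget constraint* $\sum_jx_j\le B$. We ask how much of the theory of staircase neurons extends to this case, and we obtain three results.

1. *Universality with four weights.* Fix any four weight values. Every system $At=\beta$, $t\in[-1,1]^q$, whose matrix has $N$ nonzero entries $\pm1$, is equivalent to a membership question for one neuron with at most $12N$ inputs. The activation can be any piecewise linear function with more than $4N$ pieces (Theorem 1).
2. *Lower bounds on cuts and on separation.* Every linear description of the formulation may need coefficients of size $2^{\Omega(k)}$ (Corollary 1). For the uniform quantizer, separation is P-complete and as hard as general linear programming, under a near-linear reduction (Theorem 2). The first bound is unconditional, while the second is a hardness result.
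3. *Fast separation with three weights.* If the activation is piecewise constant and the weights take at most two nonzero values, then $O(n\log n+k\log k)$ operations suffice (Theorem 3).

The table gives the worst case for piecewise constant activations, with weights from a fixed finite set $W$ of integers containing $0$. Its first row is due to Anh-Nguyen and Huchette. The transition lies between ternary and two-bit weights.

| Domain | Size of $W$ | Coefficients of $x$ in cuts | Separation |
|---|---|---|---|
| Box | any | $0,\pm1$ after scaling | $O(n\log n+k)$ |
| Box with a budget | at most 3 | $O(k)$ | $O(n\log n+k\log k)$ |
| Box with a budget | at least 4 | $2^{\Theta(k)}$ | as hard as linear programming |

Our notion of universality follows the results for two-commodity flows (Itai 1978, Ding et al. 2022), three-way transportation polytopes (De Loera and Onn 2006), and the local marginal polytope (Průša and Werner 2015). From this work we borrow the removal of large coefficients by repeated doubling and the use of arcs forced to carry equal flows. Those problems come with a graph or a table in which to store a matrix. A neuron has neither, and the new step is to store the matrix in the side lengths of the box.

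Cayley embeddings of general polytopes were already known to be complicated: Conforti et al. (2020) obtain $d^{\Omega(d)}$ facets from two $d$-polytopes with $d^2$ facets each. Qu and Lee (2026) study arithmetic universality for disjunctions of three "staircase simplices", which are different objects despite the name. Our disjunction consists only of parallel slabs of one budgeted box.

Section 2 defines the formulation. Section 3 proves universality and the coefficient bounds. Section 4 treats separation, first for four weights and then for three. Section 5 extends the lower bounds to other formulations and domains.

## 2. Problem Formulation

We write $[k]=\{1,\dots,k\}$, $x(J)=\sum_{j\in J}x_j$ and $a^+=\max\{a,0\}$. The standard simplex is $\Delta^k$, and $e^i$ is a unit vector.

**Definition 1.** A **budgeted box** is a set $D=\{x\in\mathbb R^n : 0\le x\le u,\ \mathbf 1\cdot x\le B\}$ with $u>0$ and $B>0$.

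A neuron is a function $g(x)=f(w\cdot x+b)$ on $D$. The activation $f$ has breakpoints $h_1<\dots<h_{k-1}$ and equals $a_it+d_i$ on its $i$-th piece. We extend the two outer pieces to finite endpoints $h_0$ and $h_k$ that enclose the range of $w\cdot x+b$.

Our main example is the *uniform quantizer* $f(t)=\min\{k-1,\max\{0,\lfloor t\rfloor\}\}$. When $k$ is a power of two, it is the DoReFa activation (Zhou et al. 2016) up to affine changes of variables.

Let $D^i=\{x\in D: h_{i-1}\le w\cdot x+b\le h_i\}$. The Cayley embedding formulation of the neuron is

$$C(g)=\operatorname{conv}\bigcup_{i=1}^k\big\{(x,\ a_i(w\cdot x+b)+d_i,\ e^i): x\in D^i\big\}.$$

Since each $D^i$ is convex, $(x,y,z)\in C(g)$ if and only if $z\in\Delta^k$ and there are points $x^i\in D^i$, one for each $i$ with $z_i>0$, such that

$$x=\sum_i z_ix^i,\qquad y=\sum_i z_i\big(a_i(w\cdot x^i+b)+d_i\big).\tag{1}$$

A *separation procedure* receives the neuron and a point. It either confirms that the point is in $C(g)$ or returns a violated valid inequality. We count arithmetic operations and comparisons.

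In the variables $z_ix^i$, system (1) is the disjunctive formulation of Balas (1998). We apply Farkas' lemma to it, as Anderson et al. and Anh-Nguyen and Huchette do. The projection of $C(g)$ onto $(x,z)$ is then described by $z\in\Delta^k$ and the inequalities

$$\alpha\cdot x\le\sum_{i=1}^k z_i\Big(\lambda_iB+\max\{\theta_i(h_{i-1}-b),\,\theta_i(h_i-b)\}+\sum_{j=1}^n u_j\big(\alpha_j-\ell_i(w_j)\big)^+\Big).\tag{2}$$

Here $\alpha\in\mathbb R^n$, $\lambda\in\mathbb R^k_{\ge0}$ and $\theta\in\mathbb R^k$ are arbitrary, and $\ell_i(\omega)=\lambda_i+\theta_i\omega$.

We read (2) as a picture in the plane, in which input $j$ is the point $(w_j,\alpha_j)$ and piece $i$ is the line $\ell_i$. Without the budget we would have $\lambda=0$, so all lines would pass through the origin. With the budget, the lines can meet the points in complicated patterns.

## 3. Polyhedral Results

Throughout this section we fix real numbers $\omega_1<\omega_2<\omega_3<\omega_4$. An input of weight $\omega_\nu$ is said to have *class* $\nu$. We put $\Omega=\omega_4-\omega_1$, and we define $\mu\in(0,1)$ by $\omega_2=(1-\mu)\omega_1+\mu\omega_3$.

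We first turn a family of lines into a neuron in which one objective exposes a segment of each piece. We then choose the lines so that the sum of these segments encodes a given matrix.

### 3.1. From Lines to Neurons

**Definition 2.** A **sweep** is a sequence of $K\ge2$ lines $\ell_i(\omega)=\lambda_i+\theta_i\omega$, with $\lambda_i,\theta_i>0$, such that

$$\ell_1(\omega_1)\le\dots\le\ell_K(\omega_1),\qquad \ell_1(\omega_4)>\dots>\ell_K(\omega_4).$$

A sweep determines a set of inputs, which we identify with points $(w_j,\alpha^*_j)$.

- For $\nu=1,2,3$, there is one input at each distinct point $(\omega_\nu,\ell_i(\omega_\nu))$. We denote it by $j_\nu(i)$. Lines through the same point share that input.
- For each $i<K$, there is one input of class 4, midway between $\ell_i$ and $\ell_{i+1}$.

Exactly three inputs lie on $\ell_i$. The vectors supported on these three inputs and orthogonal to both $\mathbf 1$ and $w$ are the multiples of

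$$v^i=e^{j_2(i)}-(1-\mu)e^{j_1(i)}-\mu\, e^{j_3(i)}.$$

**Lemma 1.** *Given a sweep of $K$ lines and an activation with more than $K$ pieces, there are $u$, $B$, $b$, a number $\delta>0$ and points $\bar x^1,\dots,\bar x^K$ such that the following hold for every $i\in[K]$.*

1. *We have $\mathbf 1\cdot\bar x^i=B$ and $w\cdot\bar x^i+b=h_i$.*
2. *We have $\bar x^i_j=u_j$ for inputs above $\ell_i$, and $\bar x^i_j=0$ for inputs below $\ell_i$.*
3. *The maximizers of $\alpha^*\cdot x$ over $D^i$ are exactly the points $\bar x^i+\delta\tau v^i$ with $|\tau|\le1$.*

*Proof.* We make the inputs of classes 2 and 3 narrow, and we use classes 1 and 4 to satisfy the two equations in property 1. Set

$$\delta=\frac{\min_{1\le i<K}(h_{i+1}-h_i)}{(4K+2)\,\Omega}.$$

Let $J$ be the set of inputs of classes 2 and 3, so $|J|\le2K$. For $j\in J$, put $u_j=2\delta$. Let $\bar x^i_j$ be $2\delta$, $\delta$ or $0$ according as $j$ lies above, on or below $\ell_i$.

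The totals that we need in classes 1 and 4 are

$$L_i=c_L-\frac{h_i}{\Omega}-\sum_{j\in J}\frac{\omega_4-w_j}{\Omega}\,\bar x^i_j,\qquad R_i=c_R+\frac{h_i}{\Omega}-\sum_{j\in J}\frac{w_j-\omega_1}{\Omega}\,\bar x^i_j,$$

where the constants $c_L,c_R$ are chosen so that $L_K=\delta$ and $R_1=0$. Put $B=c_L+c_R$ and $b=-\omega_1c_L-\omega_4c_R$. Substitution gives

$$L_i+R_i+\bar x^i(J)=B,\qquad \omega_1L_i+\omega_4R_i+\sum_{j\in J}w_j\bar x^i_j+b=h_i.\tag{3}$$

The sums in the definitions of $L_i$ and $R_i$ lie in $[0,4K\delta]$. By the choice of $\delta$,

$$L_i-L_{i+1}\ge2\delta,\qquad R_{i+1}-R_i\ge2\delta.$$

*Class 4.* Give the input between $\ell_i$ and $\ell_{i+1}$ the upper bound $R_{i+1}-R_i$. This input lies above exactly the lines $\ell_{i+1},\dots,\ell_K$. Define the class 4 coordinates of each $\bar x^i$ by property 2. Their total is then $R_i$.

*Class 1.* Put $\Lambda_0=L_1+\delta$ and $\Lambda_i=L_i-\delta$ for $i\in[K]$. Then $\Lambda_K=0$ and $\Lambda_{i-1}\ge L_i+\delta$.

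The lines through a class 1 input $j$ have consecutive indices $i',\dots,i''$. Give this input the upper bound $u_j=\Lambda_{i'-1}-\Lambda_{i''}$. For $i'\le i\le i''$, the upper bounds of the class 1 inputs above $\ell_i$ telescope to $\Lambda_{i''}$. For such $i$, set $\bar x^i_j=L_i-\Lambda_{i''}$, and define the other class 1 coordinates by property 2. The class 1 total is then $L_i$, and $\delta\le\bar x^i_j\le u_j-\delta$.

Property 2 now holds by construction, and property 1 follows from (3). For any $x\in D^i$ we have

$$\alpha^*\cdot(\bar x^i-x)=\lambda_i(B-\mathbf 1\cdot x)+\theta_i(h_i-b-w\cdot x)+\sum_j\big(\alpha^*_j-\ell_i(w_j)\big)(\bar x^i_j-x_j).\tag{4}$$

Every term on the right is nonnegative. All of them vanish if and only if $x-\bar x^i$ is orthogonal to $\mathbf 1$ and $w$ and is supported on the inputs on $\ell_i$. This means $x=\bar x^i+\delta\tau v^i$ for some $\tau$.

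Coordinate $j_2(i)$ of this point is within its bounds exactly when $|\tau|\le1$. In that case the other two moving coordinates change by at most $\delta$, so they are also within their bounds. This proves property 3. ∎

### 3.2. Universality

For a matrix $A$ with $q$ columns, let $\mathcal Z(A)=\{At: t\in[-1,1]^q\}$.

**Theorem 1.** *Let $A\in\{0,\pm1\}^{m\times q}$ have $N$ nonzero entries and no zero row or column. Let $f$ be any piecewise linear function with $k\ge4N+1$ pieces. Then there is a neuron $g$ on a budgeted box, with activation $f$, at most $12N$ inputs and weights in $\{\omega_1,\dots,\omega_4\}$, that has the following property. For some point $(\hat x,\hat y,\hat z)$, some $\kappa>0$ and some $E\in\{0,\pm1\}^{n\times m}$,*

$$p(\beta):=(\hat x+\kappa E\beta,\ \hat y,\ \hat z)\in C(g)\iff\beta\in\mathcal Z(A)\qquad\text{for all }\beta\in\mathbb R^m.\tag{5}$$

*The columns of $E$ have disjoint supports of size four. All inputs in these supports have the same weight and the same upper bound.*

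*Proof.* **Step 1: coordinates for lines.** For $(X,Y)\in\mathbb R^2$, consider the line

$$\ell_{X,Y}(\omega)=Y(\omega-\omega_1)+(X-Y)(\omega_2-\omega_1)\frac{\omega_3-\omega}{\omega_3-\omega_2}.$$

Its values at $\omega_1,\omega_2,\omega_3,\omega_4$ are fixed positive multiples of

$$X-Y,\qquad X,\qquad Y,\qquad -(X-\chi Y),$$

respectively, where

$$\chi=1+\frac{(\omega_4-\omega_1)(\omega_3-\omega_2)}{(\omega_2-\omega_1)(\omega_4-\omega_3)}>1.$$

Suppose that the differences $(\Delta X,\Delta Y)$ between any two lines of a finite family satisfy

$$\Delta X-\chi\Delta Y\ne0,\qquad(\Delta X-\Delta Y)(\Delta X-\chi\Delta Y)\ge0.\tag{6}$$

Sorting the lines by increasing $X-\chi Y$ then gives the two orderings in Definition 2. Adding one affine function to all lines makes their slopes and intercepts positive and changes no incidence. So such a family yields a sweep.

**Step 2: the lines of $A$.** Give row $r$ the length $\eta_r=m^2+r$. Put $T=\sum_r\eta_r$ and $G=\lceil2\chi\rceil Tq$.

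For each nonzero entry $A_{rc}$ and each sign $\sigma\in\{\pm1\}$, create an *arc* $(r,c,\sigma)$ of length $\eta_r$. The arcs with the same $r$ and $\sigma$ form a *bundle*.

The arcs of column $c$ form two *paths*. The positive path consists of those with $\sigma A_{rc}=1$, in order of increasing $r$. The negative path consists of those with $\sigma A_{rc}=-1$, in order of decreasing $r$. Each path has one arc for every nonzero entry of the column.

Let $o(r,c,\sigma)$ be the total length of the arcs before $(r,c,\sigma)$ on its path. The arc contributes two lines:

$$\text{tail: }(X,Y)=\big((4r+\sigma)G,\ \ 3Tc+o(r,c,\sigma)\big),\qquad\text{head: }(X+\eta_r,\ Y+\eta_r).$$

This gives $K=4N$ lines. We check (6) in three cases.

- For the two lines of one arc, $\Delta X=\Delta Y\ne0$. So (6) holds, with product zero.
- For different arcs of one bundle, the columns differ. Hence $|\Delta X|\le T<2T\le|\Delta Y|$, and both factors have the sign of $-\Delta Y$.
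- For different bundles, $|\Delta X|\ge2G-T\ge3\chi Tq>\chi|\Delta Y|$. Both factors have the sign of $\Delta X$.

The lines therefore form a sweep, and we apply Lemma 1 to it.

**Step 3: shared inputs.** In the last two cases above, $\Delta X\ne\Delta Y$. So each class 1 input lies on the two lines of one arc and on no other line.

Class 2 inputs correspond to values of $X$. Each bundle has two of them, one on all its tail lines and one on all its head lines.

Class 3 inputs correspond to values of $Y$, and different columns use disjoint ranges of $Y$. The two paths of a column have the same first value and the same last value. They share no other value. Indeed, a sum of $p\ge1$ distinct lengths lies in $(pm^2,(p+1)m^2]$, so equal partial sums have the same number $p$ of terms. The $p$ smallest and the $p$ largest lengths of a column have equal sums only when they comprise the whole column.

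The four classes thus have $2N$, $4m$, $2N$ and $4N-1$ inputs. Since $m\le N$, we get $n\le12N$.

**Step 4: the section.** Put $\hat z_i=1/K$ for $i\le K$ and $\hat z_i=0$ otherwise. Let

$$\hat x=\frac1K\sum_{i\le K}\bar x^i,\qquad\hat y=\frac1K\sum_{i\le K}(a_ih_i+d_i),\qquad\kappa=\frac\delta K.$$

For both signs $\sigma$, let column $r$ of $E$ have the entry $\sigma$ at the head input of bundle $(r,\sigma)$ and the entry $-\sigma$ at its tail input. Both bundles have length $\eta_r$, so $E^{\mathsf T}\alpha^*=0$.

Suppose that $p(\beta)\in C(g)$, and take points $x^i$ as in (1). Then $\sum_i(x^i-\bar x^i)=\delta E\beta$, and hence $\sum_i\alpha^*\cdot(x^i-\bar x^i)=0$. By Lemma 1 no term is positive, so every $x^i$ is a maximizer. It follows that

$$E\beta=\sum_{i=1}^K\tau_iv^i\quad\text{for some }\tau\in[-1,1]^K.\tag{7}$$

Conversely, if (7) holds, the points $x^i=\bar x^i+\delta\tau_iv^i$ satisfy (1) for $p(\beta)$. It remains to read (7) class by class.

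The class 1 equations say that the head and tail of each arc have opposite values of $\tau$. Call the value at the head the *flow* on the arc.

The class 3 equations then say that the flow is constant along each path, and that the two paths of a column carry opposite flows. Let $t_c$ be the flow on the positive path of column $c$. The arc $(r,c,\sigma)$ carries the flow $\sigma A_{rc}t_c$, and the bounds on $\tau$ become $|t_c|\le1$.

The class 2 equation at the head input of bundle $(r,\sigma)$ reads $\sigma\beta_r=\sigma\sum_cA_{rc}t_c$. The equation at the tail input is its negative. Thus (7) holds if and only if $\beta\in\mathcal Z(A)$. ∎

### 3.3. Coefficients of Cuts

A *description* of $C(g)$ is a finite system of linear inequalities whose solution set is $C(g)$. We write $\alpha$ for the vector of $x$-coefficients of an inequality.

A *doubling* of a variable $t$ introduces variables $t',t''$ with the equations $t'-t=0$ and $t''-t-t'=0$. It uses five nonzero coefficients and forces $t''=2t$.

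The next corollary shows that every integer vector can be read off from a necessary cut, each entry as a signed sum of four coefficients.

**Corollary 1.** *The following hold for neurons on a budgeted box with weights in $\{\omega_1,\dots,\omega_4\}$.*

1. *Let $\pi\in\mathbb Z^d$ have $S$ binary digits in total. There is a neuron with a uniform quantizer and $n,k=O(S)$ such that, in every description of $C(g)$, some inequality has a positive multiple of $\pi$ as a subvector of $E^{\mathsf T}\alpha$.*
2. *For every activation with $k\ge25$ pieces, there is a neuron with $n\le3k$ such that every description of $C(g)$ with integer vectors $\alpha$ contains an inequality with*
$$\|\alpha\|_\infty\ge2^{\lfloor(k-5)/20\rfloor-2}.$$

*Proof.* Start with a variable $t_0$ and double it repeatedly. For each $r\in[d]$, add a variable equal to $\pi_rt_0$, written as a signed sum of the variables $2^jt_0$. Finally add the equation $t_0=1$.

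This system is square and triangular with unit diagonal, and it has $O(S)$ nonzero coefficients, all $\pm1$. Write it as $A^{\mathsf T}t=e^1$. Its solution $\pi^*$ contains $\pi$ as a subvector and has an entry equal to $1$.

The vector $\pi^*$ is a row of $A^{-1}$. Hence it is a facet normal of the parallelepiped $\mathcal Z(A)=\{\beta:\|A^{-1}\beta\|_\infty\le1\}$.

Apply Theorem 1. Substituting $p(\beta)$ into a description of $C(g)$ gives a description of $\mathcal Z(A)$, with normals $\kappa E^{\mathsf T}\alpha$. One of these inequalities must define the facet above. For it, $E^{\mathsf T}\alpha=\gamma\pi^*$ with $\gamma>0$. This proves the first claim.

For the second claim, use only the equation $t_0=1$ and $p=\lfloor(k-5)/20\rfloor$ doublings. Then $N=5p+1$, so $4N+1\le k$ and $n\le3k$. If $\alpha$ is integral, then $\gamma$ is a positive integer, because $\pi^*$ has an entry $1$. So some entry of $E^{\mathsf T}\alpha$ is at least $2^p$. That entry is a signed sum of four entries of $\alpha$. ∎

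The coefficients in this argument belong to inputs with the same weight and the same range. Scaling by weights or by ranges therefore cannot remove the growth.

For quantized activations, the order of the exponent is optimal. In particular, the growth requires many pieces.

**Proposition 1.** *Let $f$ be piecewise constant, and let the weights be integers of absolute value at most $\bar\omega\ge1$. Then $C(g)$ has a description with integer vectors $\alpha$ such that $\|\alpha\|_\infty\le(2\bar\omega)^{2k}$.*

*Proof.* Begin with the constraints $0\le x\le u$, $z\in\Delta^k$ and $y=\sum_id_iz_i$. A point that satisfies them but is not in $C(g)$ violates an inequality (2).

For fixed $(\lambda,\theta)$, the slack of (2) is convex and piecewise linear in each $\alpha_j$. Its extreme slopes are $-x_j\le0$ and $u_j-x_j\ge0$, so it is minimized at a breakpoint. We may therefore assume that $\alpha_j=\ell_{i(j)}(w_j)$ for some indices $i(j)$.

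Keep these indices fixed, and view the slack as a function of $(\lambda,\theta)\in\mathbb R^{2k}$. It is linear on each cone of the arrangement of hyperplanes

$$\lambda_i=0,\qquad\theta_i=0,\qquad\ell_i(w_j)=\ell_{i'}(w_j).$$

These cones are pointed, so the slack is negative on an extreme ray with $\lambda\ge0$.

That ray is determined by $2k-1$ independent equations, whose integer normals have length at most $2\bar\omega$. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $(2\bar\omega)^{2k-1}$ in absolute value. The resulting violated inequality has $|\alpha_j|\le(2\bar\omega)^{2k}$. Only finitely many inequalities arise in this way. ∎

## 4. Separation Procedures

### 4.1. Four Weights

The *size* of an integer system $Q\xi=\gamma$, $\xi\ge0$, is the total number of binary digits in the nonzero entries of $Q$ and $\gamma$. We assume that $Q$ has no zero row or column. The next lemma is a version of a standard reduction (Itai 1978, De Loera and Onn 2006, Průša and Werner 2015). Appendix A contains its proof.

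**Lemma 2.** *From a system of size $S$, one can construct a $\{0,\pm1\}$-matrix $A$ with $O(S)$ nonzero entries, and no zero row or column, such that the system is feasible if and only if $e^1\in\mathcal Z(A)$. This can be done in $O(S)$ operations, and also in logarithmic space.*

**Theorem 2.** *Fix four distinct rational weights. Consider neurons with these weights and a uniform quantizer on a budgeted box.*

1. *Suppose that membership in $C(g)$ can be decided in $\mathcal T(n+k)$ operations, with $\mathcal T$ nondecreasing, on instances whose numbers have $O(\log(n+k))$ bits. Then feasibility of every linear system of size $S$ can be decided in $\mathcal T(O(S))+O(S\log S)$ operations.*
2. *Membership in $C(g)$ is P-complete under logarithmic-space reductions.*

*Proof.* Apply Lemma 2, and then Theorem 1 with $k=4N+1$ and $h_i=i$ for $i\in[4N]$. The system is feasible if and only if $p(e^1)\in C(g)$, and $n+k=O(S)$.

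The points $\bar x^i$ need not be written out. To compute $L_i$ and $R_i$, and hence $u$, $B$ and $b$, we need only the number of inputs of classes 2 and 3 above each line. To compute $\hat x$, we also need the lines through each input and the number of lines below it. Sorting the lines by $X$, by $Y$ and by $X-\chi Y$ provides all of this in $O(N\log N)$ operations.

All numbers are polynomially bounded in $N$, with a polynomially bounded common denominator. This proves the first claim.

The same ranks, counts and sums can be computed in logarithmic space. Linear feasibility is P-hard under logarithmic-space reductions (Dobkin et al. 1979). Membership is in P, because (1) is a linear system in the points $x^i$ once $z$ is given. ∎

Thus an extension of the $O(n\log n+k)$ bound to budgeted boxes would decide every linear system in $O(S\log S)$ operations. We know of no near-linear algorithm even for sparse linear equations. Appendix B shows that the reduction also tolerates errors: it loses only a polynomial factor in accuracy.

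### 4.2. Three Weights

Now let $f$ be piecewise constant. Let the weights lie in a fixed set of integers $\omega_1<\omega_2<\omega_3$, one of which is $0$. We shift the breakpoints so that $b=0$.

We add the slack $B-\mathbf 1\cdot x$ as one more input, with weight $0$ and upper bound $B$. The budget then holds with equality. Let $J_\nu$ be the set of inputs of weight $\omega_\nu$.

We first test the valid constraints

$$x\in D,\qquad z\in\Delta^k,\qquad y=\sum_id_iz_i,\qquad\sum_ih_{i-1}z_i\le w\cdot x\le\sum_ih_iz_i.\tag{8}$$

Assume from now on that they hold, and define the concave functions

$$\rho_\nu(\zeta)=\sum_{j\in J_\nu}\min\{x_j,\ u_j\zeta\}.$$

In a solution of (1), let $t^\nu_i=z_i\,x^i(J_\nu)$ be the amount of class $\nu$ assigned to piece $i$. Realizing given amounts is a transportation problem with supplies $x_j$, demands $t^\nu_i$ and capacities $u_jz_i$. By the supply–demand theorem (Gale 1957), it is feasible if and only if

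$$t^\nu([k])=x(J_\nu),\qquad t^\nu(I)\le\rho_\nu(z(I))\quad\text{for all }I\subseteq[k].\tag{9}$$

Hence the point lies in $C(g)$ if and only if some $t^1,t^2,t^3$ satisfy (9) and

$$t^1_i+t^2_i+t^3_i=Bz_i,\qquad h_{i-1}z_i\le s_i:=\sum_\nu\omega_\nu t^\nu_i\le h_iz_i\qquad(i\in[k]).\tag{10}$$

Pieces with $z_i=0$ receive nothing. We delete them for the next two lemmas, and the other pieces keep their bounds in (10).

For a vector $t$, call $t_i/z_i$ the *density* of piece $i$. A *level set* of $t$ consists of all pieces whose density is at least a given number.

**Lemma 3.** *Let $\rho$ be concave with $\rho(0)=0$, and consider the inequalities $t(I)\le\rho(z(I))$.*

1. *If they hold for all level sets of $t$, then they hold for all sets.*
2. *Let $i\in I$ have smaller density than $i'\notin I$. If the inequality holds for $I\setminus\{i\}$ and for $I\cup\{i'\}$, then it holds strictly for $I$.*

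*Proof.* Interpolate linearly between the points $(z(I),t(I))$ of the level sets. The resulting function is the value of a fractional knapsack problem, so it is at least $t(I)$ at $z(I)$ for every set $I$. It lies below $\rho$ by concavity. This proves the first claim.

For the second claim, suppose that $t(I)\ge\rho(\zeta)$, where $\zeta=z(I)$. Then

$$\frac{t_i}{z_i}\ge\frac{\rho(\zeta)-\rho(\zeta-z_i)}{z_i}\ge\frac{\rho(\zeta+z_{i'})-\rho(\zeta)}{z_{i'}}\ge\frac{t_{i'}}{z_{i'}},$$

which is a contradiction. ∎

**Lemma 4.** *The system (9)–(10) is feasible if it is feasible with the inequalities in (9) imposed only on initial intervals $I$ for $\nu=1$, only on final intervals for $\nu=3$, and on all sets for $\nu=2$.*

*Proof.* Choose a solution of the relaxed system that minimizes $\sum_{\nu,i}(t^\nu_i)^2/z_i$. For two consecutive pieces, let $\psi_\nu$ be the class $\nu$ density of the later piece minus that of the earlier piece.

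By (10), $\sum_\nu\psi_\nu=0$ and $\sum_\nu\omega_\nu\psi_\nu\ge0$. Therefore

$$(\omega_3-\omega_2)\psi_3\ge(\omega_2-\omega_1)\psi_1.$$

Suppose that $\psi_1>0$ or $\psi_3<0$. Then $\psi$ has the sign pattern $(+,-,+)$ or $(-,+,-)$. One of the vectors $\pm(\omega_3-\omega_2,\ \omega_1-\omega_3,\ \omega_2-\omega_1)$ has the same pattern. Move a small multiple of that vector from the later piece to the earlier one.

This move preserves (10). In each class it transfers an amount from the denser piece to the less dense one, so the objective decreases.

The move also preserves the imposed inequalities. Any set $I$ whose total grows contains the less dense piece and not the denser one, so its inequality is strict by Lemma 3(2). For classes 1 and 3, the two neighboring sets in that lemma are again initial or final intervals, as required.

This contradicts minimality, so $\psi_1\le0\le\psi_3$ for all consecutive pieces. The level sets of $t^1$ are thus initial intervals, and those of $t^3$ are final intervals. Lemma 3(1) now gives all of (9). ∎

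The two outer classes are therefore ordered along the pieces, and only the middle class is unconstrained in its order. With four weights there are two middle classes, which Theorem 1 uses for the rows and the columns of a matrix.

**Theorem 3.** *For a piecewise constant activation and weights in a fixed set of three integers containing $0$, separation over $C(g)$ on a budgeted box takes $O(n\log n+k\log k)$ operations. Moreover, $C(g)$ has a description with integer vectors $\alpha$ such that $\|\alpha\|_\infty=O(k)$.*

*Proof.* **Step 1: necessary conditions.** For $0\le i\le k$, put $\zeta_i=z([i])$ and

$$H_i=\min\Big\{\sum_{i'\le i}h_{i'}z_{i'},\ \ w\cdot x-\sum_{i'>i}h_{i'-1}z_{i'}\Big\}.$$

Every solution of (9)–(10) has $s([i])\le H_i$. By (8), $H_0=0$ and $H_k=w\cdot x$. Also $H_i-H_{i-1}$ lies in $[h_{i-1}z_i,\,h_iz_i]$, because the increments of both terms in the minimum do.

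The two equations in (10) are equivalent to

$$\begin{aligned}(\omega_3-\omega_1)\,t^1&=\omega_3Bz-s-(\omega_3-\omega_2)\,t^2,\\(\omega_3-\omega_1)\,t^3&=s-\omega_1Bz-(\omega_2-\omega_1)\,t^2.\end{aligned}\tag{11}$$

Sum (11) over $[i]$. Then use $s([i])\le H_i$ and the interval inequalities $t^1([i])\le\rho_1(\zeta_i)$ and $t^3([i])\ge x(J_3)-\rho_3(1-\zeta_i)$. We obtain $\underline P_i\le t^2([i])\le\overline P_i$, where

$$\underline P_i=\frac{\omega_3B\zeta_i-H_i-(\omega_3-\omega_1)\rho_1(\zeta_i)}{\omega_3-\omega_2},\qquad\overline P_i=\frac{H_i-\omega_1B\zeta_i-(\omega_3-\omega_1)\big(x(J_3)-\rho_3(1-\zeta_i)\big)}{\omega_2-\omega_1}.$$

Both bounds equal $0$ at $i=0$, and both equal $x(J_2)$ at $i=k$. Every point of $C(g)$ thus satisfies

$$\underline P_i\le\overline P_i\quad(0\le i\le k),\qquad\sum_{(i',i'']}\big(\underline P_{i''}-\overline P_{i'}\big)\le\rho_2(z(I))\quad(I\subseteq[k]),\tag{12}$$

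where the sum runs over the maximal intervals $\{i'+1,\dots,i''\}$ of $I$.

**Step 2: testing (12).** We check the first family directly. Suppose that it holds. If $z_i=0$, then $\zeta$, $H$, $\underline P$ and $\overline P$ agree at $i-1$ and $i$. So we can delete such pieces for the computation. An interval of remaining pieces then stands for the original interval with the same first and last piece.

Find the shortest polygonal path through the vertical segments $\{\zeta_i\}\times[\underline P_i,\overline P_i]$, taken in order. The funnel algorithm does this in $O(k)$ operations (Lee and Preparata 1984). The use of this *taut string* as a least majorized solution goes back to Veinott (1971).

Let $P_i$ be the height of the path at $\zeta_i$, and set $t^2_i=P_i-P_{i-1}$. The densities of $t^2$ are the slopes of the path. Where the slope decreases, $P_i=\underline P_i$, since otherwise lowering $P_i$ would shorten the path. Similarly, $P_i=\overline P_i$ where the slope increases.

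Hence, for every level set $I$ of $t^2$, the sum in (12) equals $t^2(I)$. We test $t^2(I)\le\rho_2(z(I))$ on the level sets. A failed test gives a violated inequality (12).

If all tests pass, $t^2$ satisfies (9) by Lemma 3(1). Set $s_i=H_i-H_{i-1}$, and define $t^1,t^3$ by (11). Then (10) holds. The bounds $\underline P_i\le P_i\le\overline P_i$ are exactly the interval inequalities for $t^1$ and $t^3$, and equality at $i=k$ gives their totals. By Lemma 4, the point lies in $C(g)$.

**Step 3: the cut.** Move all terms of a violated inequality (12) to its right side. That side is then an affine function of $(x,z)$ plus nonnegative multiples of minima of affine functions. Replace each minimum by a term that attains it at the given point. The resulting linear inequality is valid and still violated.

The cut combines at most $k+1$ bounds $\underline P_i$ or $\overline P_i$ and at most one copy of $\rho_2$. Multiply it by $(\omega_3-\omega_2)(\omega_2-\omega_1)$ and substitute for the slack input. Its $x$-coefficients are then integers of size $O(k)$. There are finitely many such cuts, and together with (8) they describe $C(g)$.

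Sorting the ratios $x_j/u_j$ and the slopes takes $O(n\log n+k\log k)$ operations. The active term of $\min\{x_j,u_j\zeta\}$ changes at most once as $\zeta$ grows. Prefix sums therefore give all function values and all cut coefficients in $O(n+k)$ further operations. ∎

## 5. Other Formulations and Domains

The proofs of Corollary 1 and Theorem 2 rest on the section (5). We show that this section appears in three other settings.

First, the difficulty does not come from the variables $z$. It persists in the convex hull of the graph, which is the projection of every ideal formulation.

**Proposition 2.** *For each $A$ in Theorem 1, there is an increasing piecewise constant activation with breakpoints $1,\dots,4N$ such that $(\hat x+\kappa E\beta,\hat y)$ lies in the projection of $C(g)$ onto $(x,y)$ if and only if $\beta\in\mathcal Z(A)$.*

*Proof.* The construction in Lemma 1 uses only the breakpoints of $f$, so we may choose the values afterwards. Put $d_i=\alpha^*\cdot\bar x^i$ for $i\le K$, and $d_{K+1}=1+\sum_j|\alpha^*_j|u_j$. For $i<K$, the point $\bar x^i$ lies in $D^{i+1}$ but is not a maximizer there. Hence the values increase.

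Suppose that $(\hat x+\kappa E\beta,\hat y,z)\in C(g)$ for some $z$. The inequality $\alpha^*\cdot x\le y$ is valid for $C(g)$ and tight at this point. So $z_{K+1}=0$, and every $x^i$ in (1) lies on the segment of Lemma 1.

Let $j$ be the class 4 input between $\ell_i$ and $\ell_{i+1}$. Equation (1) at this coordinate gives $u_j\sum_{i'>i}z_{i'}=\hat x_j=u_j(K-i)/K$. This holds for every $i<K$, so $z=\hat z$. Now apply (5). ∎

Second, the budget can be supplied by a neighboring neuron.

**Proposition 3.** *The section (5) also occurs in the joint Cayley embedding formulation of two neurons on a plain box. One neuron is $g$, and the other is a ReLU or binarized neuron with all weights equal to $1$.*

*Proof.* Give the second neuron the pre-activation $\mathbf 1\cdot x-B$, output $y'$ and indicator vector $z'$. The joint formulation is the convex hull of the points $(x,y,z,y',z')$, with $0\le x\le u$, that are feasible for both neurons. On its face $z'=e^1$, the output $y'$ is constant, and the generating points are exactly those with $x\in D$. This face is a copy of $C(g)$. ∎

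Third, unequal side lengths are needed only to keep the number of inputs linear.

**Proposition 4.** *For four fixed integer weights and a uniform quantizer with a suitable step, membership in $\mathcal Z(A)$ reduces to membership in $C(g)$ on a domain $\{x\in[0,1]^n:\mathbf 1\cdot x\le B\}$, where $B$ is an integer, $k=4N+1$ and $n=O(N^2)$.*

*Proof.* Take $h_i=i$ in Lemma 1. Then $B$ and all $u_j$ are integer multiples of $\gamma=\delta/\Omega$, and $\sum_ju_j/\gamma=O(K^2)$. Replace $x_j$ by $\gamma$ times a sum of $u_j/\gamma$ variables in $[0,1]$, each of weight $w_j$. Divide the budget, the bias and the breakpoints by $\gamma$.

Summing the copies maps each new piece into the corresponding old piece, and splitting each input evenly maps it back. By (1), an evenly split point lies in the new formulation exactly when the original point lies in the old one. ∎

## 6. Conclusion

Near-linear separation for quantized neurons extends to a box with a budget when the weights are binary or ternary. With four weight values, one neuron encodes general linear programming, and its cuts need coefficients exponential in the number of pieces. The same obstruction arises for two neurons on a plain box.

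Our lower bounds are worst-case results about exact or high-accuracy separation. They do not rule out useful approximate cuts. Theorem 3 also leaves two boundary cases open: three weight values that are all nonzero, and ternary weights with staircases that have sloped pieces.

## Appendix A. Proof of Lemma 2

A subdeterminant of $[Q,\gamma]$ is at most the product of the $\ell_1$-norms of its rows in absolute value. This product is at most $\prod(1+|a|)\le2^S$, where $a$ runs over the nonzero entries. So a feasible system has a basic solution with entries at most $2^S$.

Introduce a variable $t_0$ and double it $2S$ times. Call the last variable $t_*$, and make $t_*=1$ the first equation. This forces $t_0=4^{-S}$.

Introduce a variable $t_j$ for each $\xi_j$, and impose $\sum_jQ_{rj}t_j-\gamma_rt_0=0$ for every row $r$. For each coefficient with $p$ digits, create a new chain of $p-1$ doublings of its variable. Replace the term by the signed sum given by the binary expansion of the coefficient. Finally, for each $j$, add a variable equal to $t_j-t_*$.

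The result is a system $At=e^1$ with $O(S)$ nonzero entries, all $\pm1$, and no zero row or column. It can be written out in $O(S)$ operations, or using only counters.

Suppose that it has a solution with all variables in $[-1,1]$. The last group of variables forces $t_j\ge0$. Hence $\xi_j=4^St_j$ solves the original system.

Conversely, take a basic solution $\xi$ and put $t_j=4^{-S}\xi_j\in[0,2^{-S}]$. Every doubled variable then lies in $[0,1]$, and $t_j-t_*\in[-1,0]$. ∎

## Appendix B. Approximate Membership

**Proposition 5.** *Apply Theorem 1 with four fixed rational weights and the uniform quantizer with $4N+1$ pieces. If $p(\beta)$ is within $\varepsilon<1/(4N)$ of $C(g)$ in the maximum norm, then $\beta$ is within $\operatorname{poly}(N)\,\varepsilon$ of $\mathcal Z(A)$.*

*Proof.* Call a quantity *small* if its norm is at most $\operatorname{poly}(N)\,\varepsilon$. In Step 1 of the proof of Theorem 1, add an affine function with polynomially bounded integer coefficients, chosen so that $\lambda_i,\theta_i\ge1$. Then $\alpha^*$, $u$ and $1/\delta$ are polynomially bounded. The numbers $\alpha^*_j-\ell_i(w_j)$ have a common denominator that depends only on the weights, so the nonzero ones are bounded away from zero.

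Let $(x,y,z)\in C(g)$ be within $\varepsilon$ of $p(\beta)$. Then $z_i>0$ for all $i\le K$. Take points $x^i$ as in (1). Replacing $z$ by $\hat z$ in (1) changes $x$ by a small vector. Therefore $\sum_{i\le K}(x^i-\bar x^i)-\delta E\beta$ is small.

Multiply this vector by $\alpha^*$. Since $E^{\mathsf T}\alpha^*=0$, every nonnegative term in (4) is small. So $x^i-\bar x^i$ is small on the inputs off $\ell_i$, and its products with $\mathbf 1$ and $w$ are small.

Choose $\tau_i\in[-1,1]$ so that $x^i$ and $\bar x^i+\delta\tau_iv^i$ agree at coordinate $j_2(i)$. Their differences at $j_1(i)$ and $j_3(i)$ solve a fixed nonsingular $2\times2$ system with a small right side. Thus $x^i-\bar x^i-\delta\tau_iv^i$ is small, and (7) holds up to a small error.

Let $t_c\in[-1,1]$ be the flow on the first arc of the positive path of column $c$. Adding $O(N)$ of the class 1 and class 3 equations shows that each arc $(r,c,\sigma)$ carries $\sigma A_{rc}t_c$, up to a small error. The class 2 equations then show that $\beta-At$ is small. ∎
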